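\documentclass[10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\eps{\varepsilon}
\def\G{\mathcal{G}}
\def\E{\mathbb{E}}

\begin{document}

\title{On the critical threshold value of complete and nearly complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Freixas and Kurz (2014) have shown that the critical threshold value of a complete simple game on $n$ voters is in $O(n\log\log n/\log n)$, and Hof et al.\ (2020) have lowered this bound to $\sqrt{n}\ln n$. We prove a sharp bound that does not require completeness. Consider the simple games on $n$ voters with at most $\nu$ pairwise disjoint winning coalitions whose graph of incomparable voters has degeneracy at most $d$. Completeness is the case $d=0$. For all $n\ge2$, $0\le d\le n$, and $1\le\nu\le n$, the maximum critical threshold value of these games is
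$$
\min\left\{\sqrt{n}+d,\ \nu+\sqrt{\nu d}+\frac{\ln n}{\ln(2+(\ln n)/\nu)}\right\}
$$
up to absolute constant factors. In four ranges of the parameters we also determine the leading constant. In particular, for complete simple games that are proper, or even constant-sum, the maximum is $(1+o(1))\ln n/\ln\ln n$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A simple game on the voters $N=\{1,\dots,n\}$ is a monotone map $\chi:2^N\to\{0,1\}$ with $\chi(\emptyset)=0$ and $\chi(N)=1$. Coalitions of value $1$ are winning and the others are losing. For $\alpha\ge1$, an \emph{$\alpha$-representation} of $\chi$ consists of weights $w_1,\dots,w_n\ge0$ such that $w(S):=\sum_{i\in S}w_i$ is at least $1$ for winning and at most $\alpha$ for losing coalitions $S$. The least $\alpha\ge 1$ admitting such weights is the \emph{critical threshold value} $\mu(\chi)$. It goes back to \cite{GHS} and measures how far $\chi$ is from being roughly weighted. Let $c_\mathcal{S}(n)$ be its maximum over the simple games on $n$ voters. Let $c_\mathcal{C}(n)$ be its maximum over the complete ones, i.e.\ those in which any two voters are comparable in desirability.

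In \cite{FK} it is proven that $\lfloor n^2/4\rfloor/n\le c_\mathcal{S}(n)\le n/3$ for $n\ge4$, and that $c_\mathcal{C}(n)$ lies between $\Omega(\sqrt n)$ and $O(n\log\log n/\log n)$. Both lower bounds are conjectured there to be tight. The upper bounds were later improved to $c_\mathcal{S}(n)\le n/4$ and $c_\mathcal{C}(n)\le\sqrt n\ln n$, see \cite{Pash} and \cite{Hof}. The latter paper asks for the removal of the logarithm, and for optimal bounds for other subclasses, among them the proper and the constant-sum games. For complete games with one of these two properties, \cite[Appendix A]{FK} lists values for small $n$ and asks for a good construction in the constant-sum case. Under the stronger assumption that any two \emph{coalitions} are comparable, \cite{EH} show that games with boundedly many large classes of equivalent voters are nearly weighted.

\medskip

Here we improve the bound for complete simple games in two directions. First, we allow incomparable voters, measured by the degeneracy $d$ of the graph of incomparable pairs. Second, we take into account the maximum number $\nu$ of pairwise disjoint winning coalitions. This matters since the examples with $\mu(\chi)\approx\sqrt n/2$ from \cite{FK} have about $\sqrt n$ disjoint winning coalitions, whereas voting rules are usually proper, i.e.\ $\nu=1$. Write $c(n,d,\nu)$ for the maximum critical threshold value when the two parameters are at most $d$ and $\nu$, and put
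$$
\lambda=\lambda(n,\nu):=\frac{\ln n}{\ln\left(2+(\ln n)/\nu\right)}.
$$
Our main result, Theorem~\ref{thm_order}, states that
$$
c(n,d,\nu)=\Theta\!\left(\min\left\{\sqrt n+d,\ \nu+\sqrt{\nu d}+\lambda\right\}\right)
$$
uniformly for $n\ge2$, $0\le d\le n$, and $1\le\nu\le n$. Theorem~\ref{thm_constant} adds that the leading constant is $1$ in the four ranges where $\lambda$, $\sqrt{\nu d}$, $\nu$, or $d$ alone determines the right-hand side.

For $\nu=n$ the formula reads $\Theta(\sqrt n+d)$. So the conjectured order $\sqrt n$ is correct for complete simple games, and it persists exactly as long as $d=O(\sqrt n)$. For proper complete simple games the maximum is exponentially smaller, namely $(1+o(1))\ln n/\ln\ln n$. Constant-sum games attain this value asymptotically, which provides the construction asked for in \cite{FK}. The same asymptotics hold for the maximum cost of stability of a proper complete simple game. Without completeness that maximum is $(1+o(1))\sqrt n$, see \cite[Theorem 3.5]{CoS}.

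Section~\ref{sec_prelim} contains the definitions, and Section~\ref{sec_lower} the examples giving the lower bounds. The two upper bounds are proven in Sections~\ref{sec_defect} and~\ref{sec_cos}. We combine these results in Section~\ref{sec_max} and discuss remaining questions in Section~\ref{sec_conclusion}.

\section{Preliminaries}
\label{sec_prelim}

\noindent
Throughout, $n\ge2$, $0\le d\le n$, and $1\le\nu\le n$ are integers. We abbreviate $[j]:=\{1,\dots,j\}$ and
$$
x:=\frac{\ln n}{\nu},\qquad\text{so that}\qquad\lambda=\frac{\ln n}{\ln(2+x)}.
$$
For two voters, $i\sqsupset j$ means that $\chi(S\cup\{i\})\ge\chi(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. This desirability relation is reflexive and transitive, see e.g.\ \cite{TZ}. The voters $i$ and $j$ are \emph{comparable} if $i\sqsupset j$ or $j\sqsupset i$.

\begin{definition}
The \emph{defect} of a simple game is the least integer $k\ge0$ such that every non-empty set of voters has a member who is incomparable with at most $k$ members of that set. The \emph{packing number} is the maximum number of pairwise disjoint winning coalitions. By $\G(n,d,\nu)$ we denote the set of simple games on $n$ voters with defect at most $d$ and packing number at most $\nu$, and we set $c(n,d,\nu):=\max\{\mu(\chi)\mid\chi\in\G(n,d,\nu)\}$.
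\end{definition}

Thus the defect is the degeneracy of the graph of incomparable pairs. It vanishes exactly for complete simple games, and it is at most $\sqrt{2p}$ if there are $p$ incomparable pairs. The function $c(n,d,\nu)$ is non-decreasing in $d$ and $\nu$, with $c(n,0,n)=c_\mathcal{C}(n)$ and $c(n,n,n)=c_\mathcal{S}(n)$.

\begin{lemma}
\label{lem_count}
In a simple game of defect at most $d$ the following statements hold.
\begin{itemize}
\item[(a)] If $A,B\subseteq N$ are disjoint and $|A|,|B|\ge d$, then at least $(|A|-d)(|B|-d)$ pairs in $A\times B$ are comparable.
\item[(b)] A set of $s\ge d$ voters contains at least $\binom{s-d}{2}$ unordered pairs of distinct comparable voters.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is trivial if $|A|=d$ or $|B|=d$. Otherwise take a voter in $A\cup B$ who is incomparable with at most $d$ members of $A\cup B$. If this voter lies in $A$, say, then it is comparable with at least $|B|-d$ members of $B$. Delete it and use induction. For (b) with $s>d$, delete a voter who is comparable with at least $s-1-d$ of the others and use induction again.
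\end{proof}

Let $\tau(\chi)$ be the minimum of $w(N)$ over all weights $w\ge0$ that give each winning coalition a weight of at least $1$. The number $\tau(\chi)-1$ is the \emph{cost of stability} of \cite{CoS}. A \emph{fractional packing} $u$ assigns a mass $u_W\ge0$ to each winning coalition $W$ such that $\sum_{W\ni i}u_W\le1$ for all $i\in N$. By linear programming duality, $\tau(\chi)$ is the maximum of $|u|:=\sum_Wu_W$ over all fractional packings. For each fractional packing $u$ and all weights $w\ge0$ we have
\begin{equation}
\label{eq_packing}
\sum_Wu_W\,w(W)\le w(N).
\end{equation}
The first part of the next lemma is due to \cite{FK}.

\begin{lemma}
\label{lem_cos}
Every simple game satisfies $\mu(\chi)\le\tau(\chi)$. If $\chi$ is proper, then also $\mu(\chi)\ge\tau(\chi)-1$.
\end{lemma}
\begin{proof}
Weights attaining $\tau(\chi)$ form a $\tau(\chi)$-representation. For the second part, scale a $\mu(\chi)$-representation $w$ down until some winning coalition $W$ has weight exactly $1$. As $N\setminus W$ is losing, $\mu(\chi)\ge w(N)-1\ge\tau(\chi)-1$.
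\end{proof}

\section{Games with a large critical threshold value}
\label{sec_lower}

\noindent
We begin with two families of games with two types of voters. Games of both kinds appear in \cite[Section 4]{FK}.

\begin{lemma}
\label{lem_two}
For each integer $1\le a\le n/2$ we have $c(n,a,a)\ge a(1-a/n)$ and $c(n,0,a)\ge a/(1+2a^2/n)$.
\end{lemma}
\begin{proof}
Put $A=[a]$ and $B=N\setminus A$. In the first game a coalition wins if and only if it meets both $A$ and $B$. Voters from the same part are comparable, so the defect is at most $a$. In the second game a coalition wins if and only if it meets $A$ and has more than $a$ members. This game is complete. In both games the packing number is at most $a$, and $A$ and $B$ are losing.

Given an $\alpha$-representation, join the lightest voter of $A$ with the lightest voter of $B$ in the first game, and with the $a$ lightest voters of $B$ in the second. These coalitions win, so $1\le\frac{\alpha}{a}+\frac{\alpha}{n-a}$ and $1\le\frac{\alpha}{a}+\frac{a\alpha}{n-a}$, respectively. The claims follow, using $n-a\ge n/2$ for the second.
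\end{proof}

A single projective plane is the standard example for a large cost of stability, see \cite[Theorem 3.5]{CoS}. We use $\nu$ of them.

\begin{lemma}
\label{lem_planes}
If $q$ is a prime with $\nu(q^2+q+1)\le d$, then $c(n,d,\nu)\ge\nu q^2/(q+1)$.
\end{lemma}
\begin{proof}
Place $\nu$ disjoint projective planes of order $q$ in $N$, and let a coalition win if and only if it contains a line of one of them. The packing number is $\nu$. The voters outside the planes are null voters and hence comparable with everyone, so the defect is at most $d$.

Take an $\alpha$-representation $w$ and a lightest line $\ell$ in one of the planes $P$. Averaging over all lines gives $1\le w(\ell)\le\frac{q+1}{q^2+q+1}w(P)$, so that $w(P\setminus\ell)\ge\frac{q^2}{q+1}$. The set $P\setminus\ell$ contains no line. Hence the union of these sets over the $\nu$ planes is losing, and $\alpha\ge\nu q^2/(q+1)$.
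\end{proof}

The term $\lambda$ requires a new construction. The relevant winning coalitions consist of one full block of voters and a small share of each other block. This resembles the crumbling walls of \cite{PW}. In order to obtain a complete game we let the blocks grow geometrically.

\begin{proposition}
\label{prop_log}
We have $c(n,0,\nu)\ge(1-o(1))\lambda$ as $x\to\infty$.
\end{proposition}
\begin{proof}
Put $R=\lceil x\rceil$, $b=\nu R$, and $k=\lfloor\ln(n/\nu)/\ln R\rfloor$, and let $r$ be the least integer with $R^r>b$. As $x\to\infty$ we have $n\to\infty$, $\nu\le\ln n\le b\le2\ln n$, and $2\le R\le b$. It follows that $k=(1+o(1))\lambda\to\infty$ and $k/b\le1/\ln R\to0$. From $r\le2\ln b/\ln R$ we also get $r/k\to0$.

Set $n_0=0$ and $n_j=\nu R^j$ for $1\le j\le k$, so that $n_k\le n$. The size of each block $B_j=[n_j]\setminus[n_{j-1}]$ is divisible by $b$. Let a coalition $S$ win if and only if
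\begin{itemize}
\item[(i)] $|S\cap[n_j]|\ge n_j/b$ for all $1\le j\le k$, and
\item[(ii)] $|S\cap[n_j]|>(1-1/R)\,n_j$ for at least one $1\le j\le k$.
\end{itemize}
Both conditions are preserved if a voter is added or is replaced by an absent voter of smaller index. So we have a complete simple game. Suppose that it had $\nu+1$ disjoint winning coalitions, and let $j$ satisfy (ii) for the first. By (i), the others together contain at least $\nu n_j/b=n_j/R$ voters of $[n_j]$, which is impossible. Thus the game belongs to $\G(n,0,\nu)$.

Let $w$ be an $\alpha$-representation and $M=w([n_k])$. Let $S$ consist of a lightest block $B_j$ and the $|B_i|/b$ lightest voters of each other block $B_i$. Then $S$ satisfies (i). It misses no voter of $[n_j]$ if $j=1$, and fewer than $n_{j-1}=n_j/R$ of them if $j>1$. So it also satisfies (ii), and
$$
1\le w(S)\le\frac Mk+\frac Mb.
$$
This gives $M\ge(1-o(1))k$.

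If we delete $r$ consecutive blocks $B_{j-r+1},\dots,B_j$ from $[n_k]$, then only $n_{j-r}\le n_j/R^r<n_j/b$ voters of $[n_j]$ remain. The resulting coalition is therefore losing. Choosing the lightest of $\lfloor k/r\rfloor$ disjoint such runs of blocks, we obtain $\alpha\ge\left(1-1/\lfloor k/r\rfloor\right)M\ge(1-o(1))\lambda$.
\end{proof}

\section{An upper bound in terms of the defect}
\label{sec_defect}

\noindent
As in \cite{FK} and \cite{Hof}, we treat small and large winning coalitions separately. The small ones are handled by a smallest set of voters meeting all of them. It turns out that a losing coalition can contain only few members of such a set.

\begin{proposition}
\label{prop_defect}
For each $\eps>0$, a simple game $\chi$ on $n$ voters with defect at most $d$ satisfies
$$
\mu(\chi)\le(1+\eps)\left(d+\sqrt{2n/\eps}\right).
$$
If $\chi$ is complete, then $\mu(\chi)\le2\sqrt n$.
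\end{proposition}
\begin{proof}
Fix an integer $K\ge1$. Call a coalition \emph{free} if it contains no winning coalition with at most $K$ members. Each inclusion-maximal free coalition $Z$ has the following property:
\begin{equation}
\label{eq_free}
\text{if $i\notin Z$, then at most $K-1$ voters $j\in Z$ satisfy $j\sqsupset i$.}
\end{equation}
Indeed, there is a winning coalition $W\subseteq Z\cup\{i\}$ with $i\in W$ and $|W|\le K$. Every such $j$ lies in $W\setminus\{i\}$, since otherwise we could exchange $i$ for $j$ and $Z$ would not be free.

Now let $Z$ be a free coalition of maximum cardinality. Give weight $1/K$ to its members and weight $1$ to all other voters. Then each winning coalition has weight at least $1$. A losing coalition $L$ is free, so it lies in an inclusion-maximal free coalition $Z'$. With $B=Z'\setminus Z$ and $s=|B|$ we have
$$
w(L)\le s+n/K.
$$
Since $|Z|\ge|Z'|$, we can choose $A\subseteq Z\setminus Z'$ with $|A|=s$. By (\ref{eq_free}), applied to both $Z$ and $Z'$, at most $2s(K-1)$ pairs in $A\times B$ are comparable. Lemma~\ref{lem_count}(a) and the inequality between the arithmetic and the geometric mean yield
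$$
s\le d+\sqrt{2s(K-1)}\le d+\frac{\eps s}{1+\eps}+\frac{(1+\eps)(K-1)}{2\eps}.
$$
Hence $s\le(1+\eps)d+\beta(K-1)$, where $\beta=(1+\eps)^2/(2\eps)$. For $K=\lceil\sqrt{n/\beta}\rceil$ we get $w(L)\le(1+\eps)d+2\sqrt{\beta n}$. This number exceeds $1$ and equals the first stated bound.

If $\chi$ is complete and $s\ge1$, apply (\ref{eq_free}) to a least desirable voter of $A\cup B$. All $s$ members of the opposite set are at least as desirable, so $s\le K-1$. The choice $K=\lceil\sqrt n\rceil$ gives the second bound.
\end{proof}

In particular, a simple game with $p$ incomparable pairs of voters has $\mu(\chi)=O(\sqrt{n+p})$.

\section{An upper bound on the cost of stability}
\label{sec_cos}

\noindent
Our aim in this section is to turn a large fractional packing into many disjoint winning coalitions. Fix $\chi\in\G(n,d,\nu)$ and number the voters so that $|\{j\in N\mid j\sqsupset i\}|$ is non-decreasing in $i$. Then any two comparable voters $i<j$ satisfy $i\sqsupset j$.

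\begin{definition}
A set $U\subseteq N$ is \emph{closed} if $j\in U$, $i<j$, and $i\sqsupset j$ imply $i\in U$. For real $t\ge0$ let $Q_t$ be the union of all closed sets with at most $t$ members.
\end{definition}

In a complete simple game the closed sets are the initial segments $[j]$. For a small defect this remains approximately true.

\begin{lemma}
\label{lem_closed}
{\rm(a)} If $U$ is closed and $|U|=j$, then $|[j]\setminus U|\le d$.

{\rm(b)} For all $t\ge0$ we have $|Q_t|\le t+d+3\sqrt{td}$.
\end{lemma}
\begin{proof}
(a) The sets $[j]\setminus U$ and $U\setminus[j]$ have equal size. Since $U$ is closed, no member of the first is comparable with a member of the second. Now apply Lemma~\ref{lem_count}(a).

(b) We may assume that $t$ is a positive integer and that $s:=|Q_t|\ge d$. Each voter in $Q_t$ is comparable with at most $t-1$ voters of smaller index. For $d=0$ this gives $s\le t$.

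If $t\le d$, then Lemma~\ref{lem_count}(b) yields $\binom{s-d}{2}\le s(t-1)$ and thus $(s-d)^2\le2st$. So $s\le d+t+\sqrt{t^2+2td}\le d+t+\sqrt{3td}$.

If $t>d\ge1$, put $y=\lceil\sqrt{td}\rceil$. If $s\ge2d+y$, apply Lemma~\ref{lem_count}(a) to the last $d+y$ voters of $Q_t$ and the remaining ones. This gives $(s-2d-y)y\le(d+y)(t-1)$. So in any case
$$
s\le2d+y+(t-1)+\frac{d(t-1)}{y}\le t+2d+2\sqrt{td}\le t+d+3\sqrt{td}.
$$
\end{proof}

Overlapping winning coalitions can often be made disjoint by passing to more desirable voters. For $d=0$ the following criterion is a familiar fact about shifted set families, cf.\ \cite{Frankl}.

\begin{lemma}
\label{lem_hall}
If $W_1,\dots,W_k$ are winning and $\sum_{l=1}^k|W_l\cap U|\le|U|$ for all closed sets $U$, then $k\le\nu$.
\end{lemma}
\begin{proof}
Join each pair $(l,j)$ with $j\in W_l$ to all voters $i\le j$ with $i\sqsupset j$. The neighbors of any set $P$ of pairs form a closed set $U$, which contains the second entries of these pairs. Hence $|P|\le\sum_l|W_l\cap U|\le|U|$. By Hall's marriage theorem there are injections $g_l:W_l\to N$ with pairwise disjoint images and with $g_l(j)\sqsupset j$ for all $j\in W_l$.

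It remains to see that each image is winning. Start at some $j\in W_l\setminus g_l(W_l)$ and iterate $g_l$. By injectivity we eventually leave $W_l$, at a voter $j^*\in g_l(W_l)\setminus W_l$, and $j\mapsto j^*$ is a bijection between these two set differences. By transitivity $j^*\sqsupset j$. Exchanging each $j$ for $j^*$, one at a time, leads from $W_l$ to $g_l(W_l)$ through winning coalitions.
\end{proof}

We find such coalitions by sampling from a fractional packing and then rejecting some of them. Rejection rules that compare sizes within each constraint were used for packing integer programs in \cite{BKNS}. In addition we need Tur\'an's theorem: a graph with $X\ge1$ vertices and $Y/2$ edges has an independent set of size at least $X^2/(X+Y)$.

\begin{lemma}
\label{lem_round}
Let $T\subseteq N$, and let the closed sets not contained in $T$ be divided into classes $\mathcal{U}_1,\dots,\mathcal{U}_m$. Put
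$$
f_a(W):=\max_{U\in\mathcal{U}_a}\frac{|W\cap U|}{|U|},
$$
with $f_a:=0$ for an empty class. Let $\Lambda\ge1$ and $0<\sigma<1$. Suppose that a fractional packing $u$ satisfies, for all $a$,
$$
\sum_Wu_Wf_a(W)\le\Lambda\qquad\text{and}\qquad f_a(W)\le1-\sigma\ \text{ whenever }u_W>0.
$$
Then for all $0<\rho<1$ we have
$$
|u|\le\frac{\Lambda\nu}{\rho}+\sqrt{\nu|T|}+\frac{4m\Lambda\rho}{\sigma(1-\rho)^2}.
$$
\end{lemma}
\begin{proof}
Put $\eta=\rho/\Lambda$ and $\beta=4\rho/(\sigma(1-\rho)^2)$. Since $u_W\le1$, we can select each winning coalition $W$ independently with probability $\eta u_W$. We \emph{reject} a selected $W$ if for some $a$ the sum of $f_a(W')$ over all selected $W'$ with $f_a(W')\le f_a(W)$, including $W$ itself, exceeds $1$. The other selected coalitions are the \emph{survivors}. Considering a survivor with the largest value of $f_a$, we see that
\begin{equation}
\label{eq_survive}
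\sum_{W\text{ survivor}}f_a(W)\le1\qquad\text{for all }a.
\end{equation}

Fix $a$ and $W$ with $u_W>0$, and write $z=f_a(W)$. Let $V$ be the sum of $f_a(W')$ over the selected $W'\ne W$ with $f_a(W')\le z$. It is independent of the selection of $W$, with $\E V\le\eta\Lambda=\rho$ and $\operatorname{Var}V\le\rho z$. If $z\le(1-\rho)/2$, then Chebyshev's inequality gives
$$
\Pr(V>1-z)\le\frac{4\rho z}{(1-\rho)^2}\le\beta z.
$$
If $z>(1-\rho)/2$, then $1-z\ge\sigma$ and Markov's inequality give
$$
\Pr(V>1-z)\le\frac{\rho}{\sigma}\le\frac{2\rho z}{\sigma(1-\rho)}\le\beta z.
$$
Summing over $a$ and $W$, we conclude that the number $X$ of survivors satisfies
\begin{equation}
\label{eq_expect}
\E X\ge\eta|u|-\eta\beta\sum_{a=1}^m\sum_Wu_Wf_a(W)\ge\eta\left(|u|-\beta m\Lambda\right).
\end{equation}

Join two survivors by an edge if they have a common voter in $T$, and let $Y$ be twice the number of edges. Then
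$$
\E Y\le\sum_{i\in T}\Big(\sum_{W\ni i}\eta u_W\Big)^2\le\eta^2|T|.
$$
Each independent set of this graph satisfies the assumption of Lemma~\ref{lem_hall}. For closed sets $U\subseteq T$ this holds by disjointness within $T$, and for the other closed sets by (\ref{eq_survive}). Tur\'an's theorem therefore gives $X^2\le\nu(X+Y)$ for every outcome. Taking expectations,
$$
(\E X)^2\le\E(X^2)\le\nu\,\E X+\nu\eta^2|T|.
$$
Hence $\E X\le\nu+\eta\sqrt{\nu|T|}$, and comparison with (\ref{eq_expect}) finishes the proof.
\end{proof}

It remains to deal with the coalitions that almost fill some closed set. Most of them are heavy with respect to the harmonic weights $1/i$, and so they carry little mass. We write $\varphi(z):=1+z+3\sqrt z$.

\begin{proposition}
\label{prop_cos}
For all $\gamma,\delta>0$ there is a constant $C=C(\gamma,\delta)$ such that for all $\chi\in\G(n,d,\nu)$, $\theta\ge1$, and $0<\rho<1$,
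$$
\tau(\chi)\le\frac{\ln n}{\theta}+\frac{(1+\delta)\varphi(1/\gamma)}{\rho}\,\nu+\sqrt{\varphi(\gamma)\,\nu d}+C\left(\theta+\frac{\rho e^\theta\ln n}{(1-\rho)^2}\right).
$$
\end{proposition}
\begin{proof}
In this proof the implied constants depend only on $\gamma$ and $\delta$. Let $u$ be a fractional packing with $|u|=\tau(\chi)$, and put $T=Q_{\gamma d}$. By Lemma~\ref{lem_closed}(b) we have $|T|\le\varphi(\gamma)d$.

A closed set $U\not\subseteq T$ has at least $t_0:=\max(1,\gamma d)$ members. With $t_a:=(1+\delta)^at_0$, we put $U$ into the class $\mathcal{U}_a$ if $t_{a-1}\le|U|<t_a$. This requires $m=O(\ln n)$ classes. We have $f_a(W)\le|W\cap Q_{t_a}|/t_{a-1}$ and $d\le t_a/\gamma$. So (\ref{eq_packing}) and Lemma~\ref{lem_closed}(b) yield
\begin{equation}
\label{eq_load}
\sum_Wu_Wf_a(W)\le\frac{|Q_{t_a}|}{t_{a-1}}\le(1+\delta)\varphi(1/\gamma)=:\Lambda.
\end{equation}

Put $\sigma=e^{-\theta}/2$ and call $W$ \emph{dense at $a$} if $f_a(W)>1-\sigma$. We bound the total mass of the dense coalitions.

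First consider the indices $a$ with $t_{a-1}<(d+1)/\sigma$. Since $d+1\le(1+1/\gamma)t_0$, they satisfy $(1+\delta)^{a-1}<2(1+1/\gamma)e^\theta$, so there are $O(\theta)$ of them. By (\ref{eq_load}), the coalitions that are dense at a given index have mass at most $2\Lambda$. These indices thus account for a mass of $O(\theta)$.

Now let $W$ be dense at one of the other indices. Then there is a closed set $U$ of size $j\ge(d+1)/\sigma$ with $|U\setminus W|<\sigma j$. By Lemma~\ref{lem_closed}(a), the number $g=|[j]\setminus W|$ satisfies
$$
g+1\le d+\sigma j+1\le2\sigma j=e^{-\theta}j.
$$
As $W$ contains $j-g$ voters of $[j]$, we get
$$
\sum_{i\in W}\frac1i\ge\sum_{i=g+1}^j\frac1i\ge\ln\frac{j+1}{g+1}\ge\theta.
$$
By (\ref{eq_packing}) with $w_i=1/i$, all such coalitions together have mass at most $(1+\ln n)/\theta$.

Setting $u_W=0$ for all dense coalitions therefore decreases $|u|$ by at most $(\ln n)/\theta+O(\theta)$. Lemma~\ref{lem_round} applies to the remaining fractional packing and gives the other terms.
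\end{proof}

\section{Maximal critical threshold values}
\label{sec_max}

\noindent
We use Proposition~\ref{prop_cos} with two choices of the parameters. Subscripts indicate what the implied constants depend on. For $\theta=1$ we obtain
\begin{equation}
\label{eq_A}
\tau(\chi)\le\frac{(1+\delta)\varphi(1/\gamma)}{\rho}\,\nu+\sqrt{\varphi(\gamma)\,\nu d}+O_{\gamma,\delta,\rho}(\ln n).
\end{equation}
The second choice is $\delta=1$, $\theta=\ln x-4\ln\ln x$, and $\rho=(\ln x)^2/x$. Fix an absolute constant $x_0$ such that $\theta\ge\frac12\ln x\ge1$ and $\rho\le\frac12$ for all $x\ge x_0$. We have $\nu/\rho=\ln n/(\ln x)^2$ and $\rho e^\theta=1/(\ln x)^2$. Since $x\le\ln n$, also $\theta\le\ln x=O(\ln n/(\ln x)^2)$. Thus
\begin{equation}
\label{eq_B}
\tau(\chi)\le\frac{\ln n}{\ln x-4\ln\ln x}+\sqrt{\varphi(\gamma)\,\nu d}+O_\gamma\!\left(\frac{\ln n}{(\ln x)^2}\right)\qquad\text{for }x\ge x_0.
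\end{equation}
For $x<x_0$ we have $\ln n=O(\nu)$ and can use (\ref{eq_A}) with $\delta=1$ and $\rho=\frac12$. So every $\chi\in\G(n,d,\nu)$ satisfies
\begin{equation}
\label{eq_C}
\tau(\chi)\le\sqrt{\varphi(\gamma)\,\nu d}+O_\gamma(\nu+\lambda).
\end{equation}
By Lemma~\ref{lem_cos}, the right-hand sides of (\ref{eq_A})--(\ref{eq_C}) are also upper bounds on $c(n,d,\nu)$.

\begin{theorem}
\label{thm_order}
There are absolute constants $c_1,c_2>0$ such that for all integers $n\ge2$, $0\le d\le n$, and $1\le\nu\le n$ we have $c_1F\le c(n,d,\nu)\le c_2F$, where
$$
F=\min\left\{\sqrt n+d,\ \nu+\sqrt{\nu d}+\frac{\ln n}{\ln(2+(\ln n)/\nu)}\right\}.
$$
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop_defect} with $\eps=1$ and from (\ref{eq_C}) with $\gamma=1$.

For the lower bound write $c=c(n,d,\nu)$. Apply the first bound of Lemma~\ref{lem_two} with $a=\min\{\nu,d,\lfloor n/2\rfloor\}$ if $d\ge1$, and the second with $a=\min\{\nu,\lfloor\sqrt n\rfloor\}$. This gives
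$$
\min\{\nu,\sqrt n+d\}\le\min\{\nu,d\}+\min\{\nu,\sqrt n\}=O(c).
$$
If $d\ge7\nu$, let $q$ be the largest prime with $q^2+q+1\le d/\nu$. Bertrand's postulate gives $d/\nu<4q^2+2q+1$, so that $\sqrt{\nu d}=O(c)$ by Lemma~\ref{lem_planes}. If $d<7\nu$, then $\sqrt{\nu d}=O(\nu)$. Similarly, $\lambda\le2c$ by Proposition~\ref{prop_log} if $x$ exceeds a suitable absolute constant, and $\lambda=O(\nu)$ otherwise. Hence $\nu+\sqrt{\nu d}+\lambda=O(\nu+c)$ in all cases, and
$$
F=O\!\left(\min\{\sqrt n+d,\nu\}+c\right)=O(c).
$$
\end{proof}

\begin{theorem}
\label{thm_constant}
Let $n\to\infty$, where $0\le d\le n$ and $1\le\nu\le n$ may depend on $n$.
\begin{itemize}
\item[(a)] If $\nu+\sqrt{\nu d}=o(\lambda)$, then $c(n,d,\nu)=(1+o(1))\,\lambda$.
\item[(b)] If $\nu+\lambda=o(\sqrt{\nu d})$, then $c(n,d,\nu)=(1+o(1))\sqrt{\nu d}$.
\item[(c)] If $\sqrt{\nu d}+\lambda=o(\nu)$ and $\nu=o(\sqrt n)$, then $c(n,d,\nu)=(1+o(1))\,\nu$.
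\item[(d)] If $\sqrt n=o(d)$, $d=o(n)$, and $d\le\nu$, then $c(n,d,\nu)=(1+o(1))\,d$.
\end{itemize}
\end{theorem}
\begin{proof}
In each upper bound we first let $n\to\infty$ with the auxiliary parameters fixed.

(a) From $\lambda/\nu=x/\ln(2+x)\to\infty$ we get $x\to\infty$. Now use (\ref{eq_B}) with $\gamma=1$ and Proposition~\ref{prop_log}.

(b) The upper bound follows from (\ref{eq_C}), as $\varphi(\gamma)\to1$ for $\gamma\to0$. Since $d/\nu\to\infty$, the prime number theorem allows us to take $q=(1-o(1))\sqrt{d/\nu}$ in Lemma~\ref{lem_planes}.

(c) Here $x/\ln(2+x)\to0$, so $\ln n=o(\nu)$. By (\ref{eq_A}), the upper limit of $c(n,d,\nu)/\nu$ is at most $(1+\delta)\varphi(1/\gamma)/\rho$. This tends to $1$ for $\delta\to0$, $\gamma\to\infty$, and $\rho\to1$. For the lower bound take $a=\nu$ in the second part of Lemma~\ref{lem_two}.

(d) By Proposition~\ref{prop_defect}, the upper limit of $c(n,d,\nu)/d$ is at most $1+\eps$ for each $\eps>0$. For the lower bound take $a=d$ in the first part of Lemma~\ref{lem_two}.
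\end{proof}

A simple game is \emph{constant-sum} if exactly one of $S$ and $N\setminus S$ wins, for each $S\subseteq N$. As in \cite{FK}, the superscripts $p$ and $ps$ restrict the maxima $c_\mathcal{C}(n)$ and $c_\mathcal{S}(n)$ to proper and to constant-sum games, respectively.

\begin{corollary}
\label{cor_proper}
Both $c^p_\mathcal{C}(n)$ and $c^{ps}_\mathcal{C}(n)$ equal $(1+o(1))\ln n/\ln\ln n$, and so does the maximum cost of stability of a proper complete simple game on $n$ voters. Both $c^p_\mathcal{S}(n)$ and $c^{ps}_\mathcal{S}(n)$ equal $(1+o(1))\sqrt n$.
\end{corollary}
\begin{proof}
The values $c^p_\mathcal{C}(n)=c(n,0,1)$ and $c^p_\mathcal{S}(n)=c(n,n,1)$ are covered by Theorem~\ref{thm_constant}(a) and (b). The claim on the cost of stability then follows from Lemma~\ref{lem_cos}.

We now extend a proper game $\chi$ to a constant-sum game, preserving completeness if present. If $\chi$ is complete with $1\sqsupset\dots\sqsupset n$, let $S\preceq S'$ mean that $|S\cap[j]|\le|S'\cap[j]|$ for all $j$. Otherwise let $\preceq$ be inclusion. In both cases $\preceq$ is a partial order that is reversed by taking complements, and the winning coalitions of $\chi$ are upward closed with respect to it. Enlarge them to a maximal upward closed family without a complementary pair. This defines a proper simple game $\chi'$, which is complete if $\chi$ is.

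Suppose that $S$ and $N\setminus S$ both lose in $\chi'$. By antisymmetry we may assume $S\not\preceq N\setminus S$. For each $S'\succeq S$ we have $N\setminus S'\preceq N\setminus S$. So $N\setminus S'$ loses in $\chi'$, and $S\not\preceq N\setminus S'$. We could therefore add all $S'\succeq S$ to the family without creating a complementary pair, contrary to maximality.

Thus $\chi'$ is constant-sum, and Lemma~\ref{lem_cos} gives $\mu(\chi')\ge\tau(\chi')-1\ge\tau(\chi)-1\ge\mu(\chi)-1$.
\end{proof}

The asymptotics of $c^p_\mathcal{S}(n)$ can alternatively be deduced from Lemma~\ref{lem_cos} and the bounds in \cite[Theorem 3.5]{CoS}.

\section{Conclusion}
\label{sec_conclusion}

\noindent
We have determined the order of the maximum critical threshold value for every number of voters and all bounds on the defect and the packing number. The result shows how much incomparability the bounds for complete simple games tolerate. Without a restriction on the packing number, the order $\sqrt n$ is retained if and only if $d=O(\sqrt n)$. For proper games, the order $\ln n/\ln\ln n$ is retained if and only if $d=O\!\left((\ln n/\ln\ln n)^2\right)$.

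Theorem~\ref{thm_constant} does not give the leading constant when $\sqrt n$ is the decisive term, or in the transitions between its four ranges. A natural next case is that of complete simple games with $\nu$ proportional to $\ln n$. It would also be interesting to find the second-order term of $c^p_\mathcal{C}(n)$.

\end{document}
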